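\documentclass[twoside,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage[colorlinks]{hyperref}

\newcommand{\K}{\mathbb{K}}
\newcommand{\FMMA}{\ensuremath{\langle 4{\times}4{\times}4{:}48\rangle}}
\newcommand{\mat}[1]{\mathsf{#1}}
\newcommand{\add}{\operatorname{add}}
\newcommand{\tr}{^{\intercal}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Lower bounds on the leading constant\\ of uniformly recursive \FMMA{} algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove lower bounds on the cost of the rational algorithm that multiplies
$4{\times}4$ matrices with $48$ products, when this same algorithm is used at every
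recursion level, over a field of characteristic other than~$2$.
Suppose that the intermediate values of its two input stages are Kronecker products of
linear forms, one for each level, as happens for alternative bases and rectangular
encodings of any inner dimension. Then at least
$\left(5+\frac23\right)n^{\log_4 48}-\frac{14}{3}n^2$ operations are needed, which
matches the leading constant of Dumas, Pernet, Sedoglavic, Stapleton and Tichavsk\'y.
With arbitrary programs for the three linear stages, we show that the constant still
exceeds~$5$, although by a very small margin.
This follows from a general result: the Kronecker powers of a matrix with more rows than
columns cost asymptotically more than one addition per row if and only if any three rows
of the matrix are linearly independent.
\end{abstract}

\tableofcontents

\section{Introduction}
This paper asks how far the leading constant of a recursive matrix multiplication
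algorithm can be lowered by reorganizing its additions while keeping its products.

An algorithm for $4{\times}4$ matrices with $48$ products was found over the complex
numbers in~\cite{alphaevolve}, and a version over $\mathbb{Z}[\frac12]$ followed
in~\cite{DPS}. Used recursively, the latter first had leading term
$\frac{347}{32}n^{\log_4 48}$. Dumas, Pernet, Sedoglavic, Stapleton and
Tichavsk\'y~\cite{DPSST} brought the constant down to $\frac{59}{8}$ with shorter
programs, to $\frac{205}{32}$ with a square change of basis, and finally to
\begin{equation}\label{eq:record}
1+\frac{32}{48-24}+\frac{32}{48-24}+\frac{32}{48-32}=1+\frac43+\frac43+2=5+\frac23
\end{equation}
with rectangular encodings. They leave its optimality open.

The four terms of~\eqref{eq:record} account for the products, the two input stages and
the output stage. Counting one operation for each distinct linear form, as
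in~\cite[\S2.2]{DPSST}, gives only the lower bound $1+1+1+2=5$.
There are two natural ways to try to close the gap. One is to look for a better
encoding. The other is to optimize several recursion levels together, which does save
additions for the Strassen--Winograd algorithm in the standard basis~\cite[\S1]{DPSST}.
We show that the first cannot improve~\eqref{eq:record}, and that the second cannot
approach~$5$, however many levels are fused.

\subsection{Context: programs for Kronecker powers}\label{sec:model}
Let $\K$ be a field and let $\mat X$ be an $r{\times}d$ matrix, whose rows we view as
linear forms. A \emph{program} for $\mat X$ starts from the $d$ coordinate forms. Each
\emph{gate} computes $\alpha y'+\beta y''$ from two earlier values, with arbitrary
$\alpha,\beta$ in $\K$. Every row must be a multiple of some value. Let $\add(\mat X)$
be the least number of gates. Scalings are free here, so our lower bounds also hold when
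they are counted.

Let $(\mat L,\mat R,\mat P)$ be the \textsc{lrp} representation of an algorithm for
$n_0{\times}n_0$ matrices with $r>n_0^2$ products. The rows of $\mat L$ and $\mat R$ are
the left and right factors of the products, and $\mat P$ recombines the products.
The \emph{uniform recursion} uses this representation at each of $k$ levels, for
matrices of order $n=n_0^k$. An \emph{implementation} of it consists of the $r^k$
products and of three programs, for $\mat L^{\otimes k}$, $\mat R^{\otimes k}$ and
$\mat P^{\otimes k}$. Its cost is the number of products and gates. Changes of basis are
part of the programs.

For $r>d$, put
\[
c(\mat X)=\lim_{k\to\infty}\add(\mat X^{\otimes k})/r^k .
\]
The limit exists because
$\add(\mat X^{\otimes(k+1)})\le r\add(\mat X^{\otimes k})+d^k\add(\mat X)$, so that the
ratio is non-increasing up to a summable error.
The transposition principle~\cite{KKB} states that $\add(\mat X\tr)=\add(\mat X)+r-d$
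if $\mat X$ has no zero row or column. The best leading constant of the uniform
recursion is therefore
\begin{equation}\label{eq:lambda}
\lambda=2+c(\mat L)+c(\mat R)+c(\mat P\tr).
\end{equation}

The upper bound~\eqref{eq:record} uses the technique of Karstadt and Schwartz~\cite{KS}
and of Beniamini and Schwartz~\cite{BS}. Suppose that
$\mat X=\mat X_{\rm alt}\mat X_{\rm cob}$ with inner dimension $d'<r$, and that
$\mat X_{\rm alt}$ has a program with $t$ gates. Applying
$\mat X_{\rm cob}^{\otimes k}$ and then $\mat X_{\rm alt}^{\otimes k}$, one level at a
time, takes
\begin{equation}\label{eq:encoding}
\Bigl(\frac{t}{r-d'}+o(1)\Bigr)r^k
\end{equation}
gates. Every value of this program is a \emph{product tensor}
$y_1\otimes\dots\otimes y_k$ with $y_j\in\K^d$.

We call a gate \emph{separable} if its two operands and its result are product tensors,
and a program separable if all its gates are. Besides the programs
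of~\eqref{eq:encoding}, this class allows factorizations into any number of matrices, a
different factorization at each level, and any interleaving of the levels.

\subsection{Contributions: lower bounds on the leading constant}
Our first result concerns the representation called canonical in~\cite[\S2.2]{DPSST}.

\begin{theorem}\label{thm:sep}
Let $\K$ have characteristic other than $2$, and let $(\mat L,\mat R,\mat P)$ be the
canonical \FMMA{} representation. A program for $\mat L^{\otimes k}$ or
$\mat R^{\otimes k}$ in which $h$ gates are not separable has at least
\[
\tfrac43\,(48^k-16^k)-\tfrac13h
\]
gates in all. If the two input programs are separable, then, whatever the output
program, an implementation of the uniform recursion for $n=4^k$ costs at least
\[
\Bigl(5+\frac23\Bigr)n^{\log_4 48}-\frac{14}{3}\,n^2 .
\]
\end{theorem}

By~\eqref{eq:encoding}, no encoding of $\mat L$ or $\mat R$ contributes less than the
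$\frac43$ obtained in~\cite{DPSST} with inner dimension~$24$.
Our second result places no restriction on the programs.

\begin{theorem}\label{thm:gen}
Let $\mat X$ be an $r{\times}d$ matrix over any field, with $r>d$, $r\ge3$ and no zero
row.
\begin{enumerate}
\item If two rows are proportional, then $c(\mat X)=0$.
\item If no two rows are proportional but some three are dependent, then $c(\mat X)=1$.
\item If any three rows are independent, then
$\add(\mat X^{\otimes k})\ge(1+\varepsilon_r)(r^k-d^k)$ for all $k\ge1$, where
$\varepsilon_r\ge2^{-O(r^6)}$ depends only on $r$. In particular $c(\mat X)>1$.
\end{enumerate}
\end{theorem}

The first two cases follow from~\eqref{eq:encoding} and the count of distinct rows. The
third is the new one.

\begin{corollary}\label{cor:five}
Suppose that none of $\mat L$, $\mat R$, $\mat P\tr$ has two proportional rows. Then the
uniform recursion has $\lambda\ge5$, with equality if and only if each of the three
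matrices has three dependent rows. For the canonical \FMMA{} representation in
characteristic other than $2$, we have $5<\lambda\le5+\frac23$.
\end{corollary}

Table~\ref{tab:bounds} summarizes these bounds.

\begin{table}[htbp]\centering
\begin{tabular}{lccc}
\toprule
Input programs & Distinct rows bound & Lower bound here & Upper bound~\cite{DPSST}\\
\midrule
Encodings, any inner dimension & $5$ & $17/3$ & $17/3$\\
Separable & $5$ & $17/3$ & $17/3$\\
Arbitrary & $5$ & $5+2\varepsilon_{48}$ & $17/3$\\
\bottomrule
\end{tabular}
\caption{Leading constant of the uniform recursion of the canonical \FMMA{} algorithm.}
\label{tab:bounds}
\end{table}

The closest earlier lower bounds concern a single recursion step. For $2{\times}2$
matrices and $7$ products, the constant $5$ is optimal among square changes of
basis~\cite{KS} and among rectangular ones~\cite{BS}. Sidebottom~\cite{Sid} obtains exact
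counts for some $3{\times}3$ algorithms under square changes of basis, by exhaustive
search and by counting dependent triples. Alman and Yu~\cite{AY} use programs for
Kronecker powers to obtain upper bounds on leading constants. Agarwal~\cite{Aga} determined by computer the
dependent triples of the $48$-product algorithms of~\cite{LWH}, for a different purpose.

Section~\ref{sec:geometry} describes the rows of $\mat L$.
Section~\ref{sec:sep} proves Theorem~\ref{thm:sep} by a randomized form of the
substitution method. Section~\ref{sec:gen} proves Theorem~\ref{thm:gen} by viewing the
outputs as the edges of a graph on the auxiliary values. This viewpoint comes from lower
bounds for explicit linear operators, such as those of Chashkin and Sergeev
(see~\cite{GY,Jor} for recent accounts), where the independence of large sets of rows
forces large girth. Here four rows can already be dependent, and we use the tensor
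structure in place of the girth.

\section{Geometry of the canonical tensor decomposition}\label{sec:geometry}
In this section and the next, the characteristic is not $2$. Let
$V=\{l_0,\dots,l_{47}\}\subset\K^{16}$ be the set of rows of the canonical matrix
$\mat L$, in the order and with the signs displayed in~\cite[\S2.2]{DPSST}.
As observed there, $\mat R$ equals $\mat L$ up to permutations and sign changes of rows
and columns. It is therefore enough to study $\mat L$.

\subsection{A basis adapted to the rows}
Set
\begin{align*}
(a_1,a_2,a_3,a_4)&=(l_{27},l_8,-l_{34},l_{24}), &
(\bar a_1,\bar a_2,\bar a_3,\bar a_4)&=(-l_{37},l_{43},l_{47},l_{14}),\\
(b_1,b_2,b_3,b_4)&=(l_{21},l_{31},l_{11},l_{18}), &
(\bar b_1,\bar b_2,\bar b_3,\bar b_4)&=(l_{16},l_3,l_{39},l_{33}).
\end{align*}
Substituting the rows gives
\begin{equation}\label{eq:bar}
\bar a_j=\tfrac12(a_1+a_2+a_3+a_4)-a_j,\qquad
\bar b_j=\tfrac12(b_1+b_2+b_3+b_4)-b_j .
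\end{equation}
Up to sign, the other $32$ rows form the eight sets $V_i=x_i+M_i$ of
Table~\ref{tab:rows}. From now on we give each row the sign with which it appears above
or in that table.

\begin{table}[htbp]\centering
\begin{tabular}{clll}
\toprule
$i$ & $2x_i$ & $M_i$ & $V_i=x_i+M_i$, in the same order\\
\midrule
1 & $(-1,-1,0,0)\otimes(1,0,0,1)$ & $a_1,\ a_2,\ b_1,\ b_2$
  & $l_{25},\ -l_{23},\ -l_{35},\ -l_{19}$\\
2 & $(1,-1,0,0)\otimes(1,0,0,1)$ & $a_1,\ -a_2,\ -b_3,\ b_4$
  & $l_0,\ -l_{28},\ -l_{40},\ l_{17}$\\
3 & $(-1,1,0,-2)\otimes(1,0,0,1)$ & $a_3,\ a_4,\ b_3,\ b_4$
  & $-l_{44},\ -l_{32},\ -l_{15},\ -l_5$\\
4 & $(-1,-1,2,0)\otimes(1,0,0,1)$ & $-a_3,\ a_4,\ b_1,\ -b_2$
  & $l_{45},\ l_4,\ l_7,\ l_{10}$\\
5 & $(0,0,-1,1)\otimes(0,1,1,0)$ & $\bar a_2,\ \bar a_4,\ \bar b_2,\ \bar b_4$
  & $l_{12},\ -l_2,\ -l_{13},\ -l_{20}$\\
6 & $(0,0,1,1)\otimes(0,1,1,0)$ & $-\bar a_2,\ \bar a_4,\ \bar b_1,\ -\bar b_3$
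  & $l_9,\ l_{42},\ l_{46},\ l_1$\\
7 & $(0,2,-1,-1)\otimes(0,1,1,0)$ & $\bar a_1,\ \bar a_3,\ \bar b_1,\ \bar b_3$
  & $-l_{36},\ l_{38},\ l_{26},\ l_{30}$\\
8 & $(2,0,-1,1)\otimes(0,1,1,0)$ & $\bar a_1,\ -\bar a_3,\ -\bar b_2,\ \bar b_4$
  & $-l_{22},\ l_6,\ l_{29},\ l_{41}$\\
\bottomrule
\end{tabular}
\caption{The remaining $32$ rows of $\mat L$.}\label{tab:rows}
\end{table}

The matrix $\mat L$ has rank $16$, since it belongs to a matrix multiplication
algorithm. Hence the sixteen vectors $a_j,b_j,x_i$ form a basis of $\K^{16}$.
Let $V_a$ consist of the $a_j$ and $\bar a_j$, and let $U_a$ be its span. Define $V_b$
and $U_b$ likewise, and put
\[
V_0=V_a\cup V_b,\qquad U_0=U_a\oplus U_b,\qquad U_i=U_{i-1}\oplus\K x_i\quad(1\le i\le8).
\]

\subsection{Secants}
The \emph{secant} of a pair $\{v,v'\}$ is the set of vectors $\alpha v+\beta v'$ with
$\alpha\beta\ne0$. A pair in $V_0$ is a \emph{cross} pair if it meets both $V_a$ and
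$V_b$. Any other pair is \emph{mixed} if exactly one of its vectors is barred, and
\emph{pure} otherwise. The \emph{type} of a pure pair is the partition $12|34$, $13|24$
or $14|23$ in which its two indices form a part.

\begin{lemma}\label{lem:geometry}
\begin{enumerate}
\item Four vectors of $V_a$, or of $V_b$, are dependent if and only if they form a barred
and an unbarred pure pair of the same type. Any three vectors of $V$ are independent.
\item The pairs of $V_0$ whose secants contain a given vector consist of one cross pair,
or of at most four mixed pairs, or of at most two pure pairs of the same type.
\item The $48$ differences $m-m'$, where $\{m,m'\}$ is a pair in some $M_i$, are pairwise
non-proportional. Each lies on the secant of a cross pair, or of a pure pair of type
$12|34$ or $13|24$.
\item A combination of three vectors of $M_i$ with non-zero coefficients lies on no
secant of $V_0$. It determines $i$ and the three vectors.
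\end{enumerate}
\end{lemma}

\begin{proof}
1. Formula~\eqref{eq:bar} remains true when barred and unbarred vectors are exchanged.
So each vector of one kind has four non-zero coordinates in the basis formed by the other
kind. A quadruple with at least three vectors of one kind is therefore independent.
If $\{j,j',j'',j'''\}=\{1,2,3,4\}$, then $\bar a_j$ and $\bar a_{j'}$ span the same plane
as $a_j-a_{j'}$ and $a_{j''}+a_{j'''}$. This plane meets the span of an unbarred pair
non-trivially exactly when the types agree.

It follows that any three vectors of $V_0$ are independent. A dependency that involves a
vector of $V_i$, with $i\ge1$, involves a second one, because of the coordinate $x_i$.
The set $V_i$ is independent. So a dependency among three rows would make a row
proportional to a difference $m-m'$, which lies on a secant of $V_0$. This is impossible.

2. A vector on a cross secant lies outside $U_a\cup U_b$, and its two components
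determine the pair. Two pairs of $V_a$ whose secants meet are disjoint and form a
dependent quadruple. By part~1, they are both mixed, or they are a barred and an unbarred
pure pair of the same type. The same holds in $V_b$.

3. Up to signs, a cross pair occurs in at most one $M_i$. The pure pairs that occur are
$\{a_1,a_2\}$, $\{a_3,a_4\}$, $\{\bar a_1,\bar a_3\}$, $\{\bar a_2,\bar a_4\}$ and the
same four in $V_b$. Their secants are disjoint by part~1. Each occurs twice in
Table~\ref{tab:rows}, once with equal signs and once with opposite signs.

4. Of the two components in $U_a$ and $U_b$, one is a non-zero multiple of a row. The
other lies on one of the eight disjoint secants just listed, so it is not a multiple of a
row. This excludes every secant of $V_0$ and determines the three vectors up to sign.
They contain a cross pair, which determines~$i$.
\end{proof}

\section{Separable straight-line programs}\label{sec:sep}
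Let $\K^V$ be the space with a basis vector $[v]$ for each $v\in V$. A \emph{lift} is a
map $s:\K^{16}\to\K^V$ such that
\[
s(\alpha u)=\alpha s(u)\quad(\alpha\in\K,\ u\in\K^{16}),\qquad s(v)=[v]\quad(v\in V).
\]
It \emph{preserves} a relation $u_1+u_2+u_3=0$ if $s(u_1)+s(u_2)+s(u_3)=0$. A lift makes
the rows independent, so it cannot preserve many more gates of a program than the program
has auxiliary values. We construct lifts that preserve a quarter of the gates.

\subsection{A random lift}
\begin{proposition}\label{prop:lift}
There is a random lift, on a finite probability space, that preserves any given relation
$u_1+u_2+u_3=0$ in $\K^{16}$ with probability at least $\frac14$.
\end{proposition}

\begin{proof}
Choose a \emph{pivot} $m_i$ uniformly in each $M_i$. We first define a map
$s_0:U_0\to\K^V$, in one of two modes chosen by a fair coin. All random choices are
independent. In both modes, $s_0(\alpha v)=\alpha[v]$ for $v\in V_0$ and $\alpha\in\K$.

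\medskip\noindent\emph{Linear mode.}
In $V_a$, choose an unbarred and a barred pure pair whose types are $12|34$ and $13|24$
in either order, uniformly among the eight possibilities. Do the same in $V_b$. By
Lemma~\ref{lem:geometry}, this gives a basis $\mathcal B$ of $U_0$. Away from the
multiples of rows, let $s_0$ be the linear map that sends $v$ to $[v]$ for
$v\in\mathcal B$. Each row of $V_0$ lies in $\mathcal B$ with probability $\frac12$. Each
pair of $V_0$ lies in $\mathcal B$ with probability $\frac14$, except for the pure pairs
of type $14|23$.

\medskip\noindent\emph{Secant mode.}
We list weighted \emph{requests} for values of $s_0$. A request at a vector also fixes
the values on its multiples, and proportional requests count as one.
\begin{itemize}
\item[(A)] For each pair $\{v,v'\}$ of $V_0$ and $\alpha\beta\ne0$, request
$\alpha v+\beta v'\mapsto\alpha[v]+\beta[v']$. The weight is $2$ for a pure pair of type
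$14|23$, and $1$ otherwise.
\item[(B)] For each pair $\{m,m'\}$ of $M_i$, request $m-m'\mapsto[x_i+m]-[x_i+m']$, with
weight $2$.
\item[(C)] For each pair $\{m,m'\}$ of $M_i\setminus\{m_i\}$, and $\alpha+\beta=1$ with
$\alpha\beta\ne0$, request with weight $4$
\[
\alpha m+\beta m'-m_i\ \mapsto\ \alpha[x_i+m]+\beta[x_i+m']-[x_i+m_i].
\]
\end{itemize}
By Lemma~\ref{lem:geometry}, no request is made at a multiple of a row, and the total
weight on any line through the origin is at most $4$. Indeed, it is at most
\begin{itemize}
\item $1+2$ on a cross secant;
\item $1+1+1+1$ on mixed secants;
\item $1+1+2$ on pure secants of type $12|34$ or $13|24$;
\item $2+2$ on pure secants of type $14|23$;
\end{itemize}
and a request~(C) is alone on its line. On each line we can thus assign to the requests
disjoint subsets of $\{1,2,3,4\}$ whose sizes are their weights. Draw $\omega$ uniformly
in $\{1,2,3,4\}$ and grant the requests whose subset contains $\omega$. Set $s_0=0$
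wherever it is still undefined.

\medskip\noindent\emph{Extension.}
For $i=1,\dots,8$, extend $s_{i-1}$ to a map $s_i$ on $U_i$. Put
$s_i(\alpha v)=\alpha[v]$ for $v\in V_i$. For any other $u$, with coordinate $\xi$ on
$x_i$, put
\begin{equation}\label{eq:pivot}
s_i(u)=\xi\,[x_i+m_i]+s_{i-1}\bigl(u-\xi(x_i+m_i)\bigr).
\end{equation}
Formula~\eqref{eq:pivot} also holds for the multiples of $x_i+m_i$. The map $s=s_8$ is a
lift.

\medskip\noindent\emph{Analysis.}
We show by induction on $i$ that, for any fixed $m_{i+1},\dots,m_8$, the map $s_i$
preserves each relation in $U_i$ with probability at least $\frac14$. A relation whose
terms span at most a line is always preserved. So assume that the three terms are
non-zero and pairwise non-proportional. At most two of them are then multiples of rows.

Let $i=0$. If at most one term is a multiple of a row, the linear mode contributes
probability at least $\frac12\cdot\frac12$. Otherwise two terms are multiples of rows
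$v,v'$. If $\{v,v'\}$ is pure of type $14|23$, request~(A) contributes
$\frac12\cdot\frac24$. For any other pair, the linear mode and request~(A) each
contribute $\frac12\cdot\frac14$.

Let $i\ge1$. We distinguish cases by the number of terms that are multiples of vectors of
$V_i$.
\begin{itemize}
\item If there is none, fix $m_i$. Formula~\eqref{eq:pivot} reduces the relation to one
in $U_{i-1}$, and the induction hypothesis applies.
\item If there is one, a multiple of $x_i+m$, then $m_i=m$ with probability $\frac14$. In
that event~\eqref{eq:pivot} applies to all three terms. The arguments of $s_{i-1}$ have
the form $0,u,-u$, so the relation is preserved.
\item If there are two, write them $-\alpha(x_i+m)$ and $-\beta(x_i+m')$. When
$\alpha+\beta=0$, the third term is $\alpha(m-m')$, and request~(B) preserves the
relation with probability $\frac12\cdot\frac24$. Otherwise, scale so that
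$\alpha+\beta=1$. With probability $\frac12\cdot\frac12$ we have $m_i\notin\{m,m'\}$ and
are in the secant mode. Then~\eqref{eq:pivot} and request~(C) send the third term
$x_i+\alpha m+\beta m'$ to $\alpha[x_i+m]+\beta[x_i+m']$.\qedhere
\end{itemize}
\end{proof}

\subsection{From one level to all levels}
We use the following classical fact, valid over any field (see~\cite{Lov} for
generalizations).

\begin{lemma}\label{lem:three}
Three non-zero, pairwise non-proportional product tensors with sum zero can be written
$w\otimes u_j\otimes w'$, for $j=1,2,3$. Here $w,w'$ are product tensors, possibly empty,
the $u_j$ occupy a single tensor factor, and $u_1+u_2+u_3=0$.
\end{lemma}

\begin{proof}
Suppose that the first two tensors are non-proportional in two factors. Flatten their sum
into a matrix, with one of these factors on one side and all other factors on the other
side. This matrix has rank $2$, which is impossible for a product tensor. So the two
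tensors are proportional in all factors but one, and the claim follows.
\end{proof}

Call a program \emph{reduced} if its values, inputs included, are non-zero and pairwise
non-proportional. Any program can be reduced by deleting each gate whose value is a
multiple of an earlier value. The remaining gates keep their operands up to scalars, so
their separability is unchanged.

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
Consider a program for $\mat L^{\otimes k}$ with $g$ gates, of which $h$ are not
separable. Reduction does not increase $g+h/3$, so we may assume that the program is
reduced. Let $Y$ be the set of its values that are product tensors. Then
$|Y|\le16^k+g$. A lift $s$ defines a linear map
\[
\sigma:\K^Y\to(\K^V)^{\otimes k},\qquad
[y_1\otimes\dots\otimes y_k]\mapsto s(y_1)\otimes\dots\otimes s(y_k).
\]
It is well defined because $s$ commutes with scalars. It is onto because $Y$ contains a
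non-zero multiple of every row of $\mat L^{\otimes k}$. Hence
$\dim\ker\sigma\le16^k+g-48^k$.

Each separable gate $y=\alpha y'+\beta y''$ gives a vector
$[y]-\alpha[y']-\beta[y'']$ of $\K^Y$. These $g-h$ vectors are independent, since each
involves a value absent from the earlier ones. Take $s$ as in
Proposition~\ref{prop:lift}. By Lemma~\ref{lem:three}, each of these vectors lies in
$\ker\sigma$ with probability at least $\frac14$. For some $s$, at least a quarter of
them do, and therefore
\[
\tfrac14(g-h)\le16^k+g-48^k .
\]
This is the first assertion for $\mat L$, and hence for $\mat R$.

No two columns of $\mat P$ are proportional. Indeed, numbered from $0$, their supports
are distinct except for the pairs $(17,18)$ and $(21,35)$, and each of these pairs has a
minor equal to $\pm1$. So $(\mat P\tr)^{\otimes k}$ needs at least $48^k-16^k$ gates. By
transposition, $\mat P^{\otimes k}$ needs at least $2(48^k-16^k)$. With separable input
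programs, the total cost is at least
$48^k+\left(\frac43+\frac43+2\right)(48^k-16^k)$.
\end{proof}

\begin{remark}
The sandwiching isotropies of de Groote~\cite{dG} multiply $\mat L$, $\mat R$ and
$\mat P\tr$ on the right by invertible matrices. Lifts can be transported along such
changes of coordinates, separately in each tensor factor. Theorem~\ref{thm:sep}
therefore also holds when each level uses its own sandwiched copy of the algorithm.
\end{remark}

\section{Arbitrary straight-line programs}\label{sec:gen}
In this section $\K$ is any field, and $V\subset U=\K^d$ is any set of $r\ge3$ vectors of
which any three are independent. Let $V^{\otimes k}$ be the set of the $r^k$ products of
$k$ vectors of $V$, with $V^{\otimes0}=\{1\}$. By Lemma~\ref{lem:three}, any set of at
most three elements of $V^{\otimes k}$ is independent.

\subsection{Graphs labelled by product tensors}
A \emph{$k$-graph} is a finite multigraph with the following data.
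\begin{itemize}
\item Each vertex $u$ carries a subspace $S_u\subseteq U^{\otimes k}$ of dimension at
most $1$.
\item The edges carry distinct labels in $V^{\otimes k}$.
\item The label of an edge $uu'$ can be written $y+y'$, with $\K y=S_u$ and
$\K y'=S_{u'}$.
\end{itemize}
Loops are allowed and count twice in degrees. We discard isolated vertices.
Since any three labels are independent, two vertices are joined by at most two edges, and
a vertex has at most one loop. So any $\nu$ vertices span at most $\nu^2$ edges.

For $k\ge1$, the \emph{colour} of an edge is the first tensor factor of its label.

\begin{lemma}\label{lem:contract}
Let $G$ be a $k$-graph, let $v$ be a colour, and let $F$ be a set of at most two other
colours. Keep any set of edges of colour $v$. Then identify vertices, in such a way that
any two identified vertices are joined in $G$ by a path with colours in $F$. The result
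is a $(k-1)$-graph.
\end{lemma}

\begin{proof}
There is a linear form on $U$ that equals $1$ on $v$ and vanishes on $F$. Apply it to the
first tensor factor. The labels of colour $v$ become distinct elements of
$V^{\otimes(k-1)}$. An edge $uu'$ with colour in $F$ has its label $y+y'$ sent to zero,
so $S_u$ and $S_{u'}$ have the same image.
\end{proof}

\begin{proposition}\label{prop:sparse}
There is a constant $D\le2^{O(r^6)}$, depending only on $r$, such that for all $k$, every
$k$-graph with $\nu$ vertices has at most $D\nu$ edges.
\end{proposition}

The proof is by induction on $k$. Separating the colours splits vertices, while
Lemma~\ref{lem:contract} merges them. We give a vertex a weight slightly sublinear in its
degree, so that the merging pays for the splitting.

\subsection{Bounding the number of edges}
We prove Proposition~\ref{prop:sparse}. Set
\begin{gather*}
\theta=\frac1{8r^3},\qquad p=1-2\theta,\qquad q=1-\theta,\qquad
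\Lambda=2^{1/(2\theta)},\\
\tau=\Bigl(\frac{24r^4\Lambda^3}{\theta}\Bigr)^{1/\theta},\qquad
\Delta=2r\tau,\qquad \kappa=\tfrac14\Delta^{-2\theta},\qquad D=\Lambda^3\Delta .
\end{gather*}
We show that every $k$-graph $G$ with $e$ edges satisfies
\begin{equation}\label{eq:claim}
\Phi(G):=\sum_u\deg(u)^p\ \ge\ \rho(e):=\kappa e+\tfrac14e^q .
\end{equation}
This suffices. By concavity, $\Phi(G)\le\nu^{2\theta}(2e)^p$. So~\eqref{eq:claim} gives
$(e/\nu)^{2\theta}\le2/\kappa$, that is, $e\le D\nu$.

Suppose that $G$ violates~\eqref{eq:claim}, with $k$ minimal and then $e$ minimal.
Clearly $e\ge1$.

\paragraph{Step 1: all degrees exceed $\Delta$.}
Fewer than $\sqrt e/2$ vertices have degree above $4\sqrt e$, and they span fewer than
$e/4$ edges. An edge $uu'$ contributes $\deg(u)^{-2\theta}+\deg(u')^{-2\theta}$ to
$\Phi(G)$. Hence
\[
\Phi(G)\ge\tfrac34e\,(4\sqrt e)^{-2\theta}\ge\tfrac12e^q .
\]
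Since $\Phi(G)<\rho(e)$, we get $e^{-\theta}<4\kappa$. For $0\le e'\le e$ we have
$(e')^q\ge e'e^{-\theta}$, and so
\begin{equation}\label{eq:slope}
\rho(e)-\rho(e')\le2\kappa\,(e-e').
\end{equation}
Deleting an edge at a vertex of degree $\delta$ lowers $\Phi$ by at least
$\delta^p-(\delta-1)^p\ge\frac12\delta^{-2\theta}$. By the minimality of $e$
and~\eqref{eq:slope}, it lowers $\Phi$ by less than $2\kappa$. Thus $\delta>\Delta$.

\paragraph{Step 2: there are at least two large blocks.}
By Step~1, $G$ has more edges than vertices. Its labels lie in the sum of the $S_u$, so
they are dependent. A minimal dependent set of labels is non-constant in some tensor
factor. In particular $k\ge1$, and we permute the factors to make this one the first.
For every colour $v$, this set contains a label of another colour. It contains a second
one, as otherwise the first would lie in $v\otimes U^{\otimes(k-1)}$.

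A \emph{block} is a connected component of the graph formed by the edges of one colour.
Let $e_B$ be the number of edges of a block $B$, and call $B$ \emph{large} if
$e_B\ge\tau$. At each vertex $u$, choose a colour $\chi(u)$ of maximum degree, and let
$B(u)$ be the block of this colour that contains $u$. That degree exceeds
$\Delta/r=2\tau$, so $B(u)$ is large.

Let $N$ be the number of large blocks. Suppose that $N=1$, and let $v$ be the colour of
the large block. This block contains every vertex, so all the $S_u$ have the same image
modulo $v\otimes U^{\otimes(k-1)}$. The images of the labels then span at most a line.
But there are two labels of colours other than $v$, and their images are independent,
because any three vectors of $V$ are. Hence $N\ge2$.

Let $B_0$ be a block with the most edges. With sums over the large blocks other than
$B_0$, put
\[
\Sigma_p=\sum_{B\ne B_0}e_B^p,\qquad \Sigma_q=\sum_{B\ne B_0}e_B^q .
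\]
Then
\begin{equation}\label{eq:sigma}
\Sigma_p\ge\tfrac12N\tau^p,\qquad \Sigma_q\ge\tau^\theta\,\Sigma_p .
\end{equation}

\paragraph{Step 3: few edges lie outside the large blocks.}
Let $G'$ be the union of the large blocks, with $e'$ edges. An edge $uu'$ outside $G'$
has a colour $v$ that is not in $F=\{\chi(u),\chi(u')\}$. Fix $v$ and $F$, keep the
corresponding edges, and identify their endpoints $u$ that have the same block $B(u)$.
By Lemma~\ref{lem:contract}, this is a $(k-1)$-graph with at most $N$ vertices. By the
minimality of $k$, it has at most $DN$ edges. Summing over $v$ and $F$ gives
$e-e'\le r^3DN$. With~\eqref{eq:slope} and~\eqref{eq:sigma},
\begin{equation}\label{eq:small}
\rho(e)-\rho(e')\le\tfrac12r^3\Lambda^3\Delta^pN\le2r^4\Lambda^3\,\Sigma_p .
\end{equation}

\paragraph{Step 4: separating the colours.}
Let $\delta_v(u)$ be the degree of $u$ in colour $v$ in $G'$, and let
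$\Psi=\sum_u\sum_v\delta_v(u)^p$. We bound $\Psi$ from below in two ways.

First, each large block is a $(k-1)$-graph, so $\Psi\ge\sum_B\rho(e_B)$, summed over the
large blocks. For $0<t\le t'$, concavity gives
\[
(t'+t)^q-(t')^q\le(2^q-1)t^q\le(1-\theta)t^q .
\]
Adding the other large blocks to $B_0$ one at a time yields
$(e')^q\le e_{B_0}^q+(1-\theta)\Sigma_q$. Therefore
\begin{equation}\label{eq:first}
\Psi\ge\rho(e')+\tfrac14\theta\,\Sigma_q .
\end{equation}

Second, call a vertex \emph{shared} if it lies in at least two large blocks. For a shared
vertex $u$, choose a colour $\chi'(u)\ne\chi(u)$ of maximum degree in $G'$ among the
other colours, and let $B'(u)$ be its block at $u$. Write
$\delta(u)=\delta_{\chi(u)}(u)$. Partition the shared vertices into \emph{groups}
according to the pair $(\chi(u),B'(u))$, and let $T(u)$ be the sum of $\delta$ over the
group of $u$. Put
\[
\gamma(u)=\delta(u)^p\Bigl(1-\bigl(\delta(u)/T(u)\bigr)^{2\theta}\Bigr)\ge0,
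\qquad \Gamma=\sum_{u\text{ shared}}\gamma(u).
\]
Fix colours $v\ne v'$. Take the edges of colour $v$ in $G'$, and merge each group with
$\chi=v$ and $\chi'=v'$ into one vertex. This is a $(k-1)$-graph by
Lemma~\ref{lem:contract}. Merging a group lowers $\Phi$ by $\sum\delta(u)^p-T^p$, which
is the sum of $\gamma$ over the group. For each $v$, choose $v'$ so that these groups
carry at least a fraction $1/r$ of $\sum_{\chi(u)=v}\gamma(u)$. Apply~\eqref{eq:claim}
and sum over $v$. As $\rho$ is subadditive, we obtain $\Psi-\Gamma/r\ge\rho(e')$.
Averaging this with~\eqref{eq:first} gives
\begin{equation}\label{eq:average}
\Psi-\frac{\Gamma}{2r}\ge\rho(e')+\tfrac18\theta\,\Sigma_q .
\end{equation}

\paragraph{Step 5: the cost of splitting vertices.}
We have $\Psi-\Phi(G')=\sum_u\eta(u)$, where
\[
\eta(u)=\sum_v\delta_v(u)^p-\Bigl(\sum_v\delta_v(u)\Bigr)^p
\]
vanishes unless $u$ is shared. For a shared vertex, concavity gives
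\[
\eta(u)\le(1-r^{-2\theta})\sum_v\delta_v(u)^p\le2\theta r\ln r\cdot\delta(u)^p
\le\frac{\delta(u)^p}{4r}.
\]
If $\delta(u)\le T(u)/\Lambda$, then $\gamma(u)\ge\frac12\delta(u)^p$, and so
$\eta(u)\le\gamma(u)/(2r)$.

Call the other shared vertices \emph{exceptional}. A group has fewer than $\Lambda$ of
them, so fewer than $r\Lambda$ have a given block $B'(u)$. For a shared vertex we also
have
\[
\eta(u)\le r\,\delta_{\chi'(u)}(u)^p\le2r\,e_B^p
\qquad\text{for both }B=B'(u)\text{ and }B=B(u).
\]
If $B'(u)\ne B_0$, we use $B=B'(u)$. These exceptional vertices contribute at most
$2r^2\Lambda\Sigma_p$ in total. If $B'(u)=B_0$, then $B(u)\ne B_0$, and
$\eta(u)\le2r\Sigma_p$. These contribute at most $2r^2\Lambda\Sigma_p$ as well. Thus
\begin{equation}\label{eq:split}
\Phi(G)\ge\Phi(G')\ge\Psi-\frac{\Gamma}{2r}-4r^2\Lambda\,\Sigma_p .
\end{equation}

Finally, combine~\eqref{eq:split}, \eqref{eq:average}, \eqref{eq:small}
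and~\eqref{eq:sigma}. Since $\frac18\theta\tau^\theta=3r^4\Lambda^3$, we get
\[
\Phi(G)\ge\rho(e)+\bigl(3r^4\Lambda^3-2r^4\Lambda^3-4r^2\Lambda\bigr)\Sigma_p\ge\rho(e).
\]
This contradicts the choice of $G$ and proves Proposition~\ref{prop:sparse}.\qed

\subsection{From graphs to operation counts}
It remains to count the rows that are computed from one auxiliary value and another row.

\begin{lemma}\label{lem:secants}
For $k\ge1$, the pairs of $V^{\otimes k}$ whose secants contain a given tensor $y$ cover
at most $r+2$ elements of $V^{\otimes k}$.
\end{lemma}

\begin{proof}
These pairs are disjoint, because any three elements of $V^{\otimes k}$ are independent.
Fix one of them. After permuting the factors, it is
$\{v_1\otimes w_1,v_2\otimes w_2\}$ with $v_1\ne v_2$ in $V$. Let
$\{v_3\otimes w_3,v_4\otimes w_4\}$ be another.

Suppose that $w_3\ne w_4$. These two tensors are independent, so $v_3$ and $v_4$ lie in
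the span of $v_1,v_2$, and hence in $\{v_1,v_2\}$. Comparing the components along $v_1$
in the two expressions of $y$ writes $v_1\otimes w_1$ as a combination of at most two
other elements of $V^{\otimes k}$. This is impossible.

So $w_3=w_4$ and $y\in U\otimes w_3$, which determines $w_3$. All pairs other than the
first therefore lie in the same set $V\otimes w_3$, of size $r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
In the first two cases, let $\mat X_{\rm cob}$ be $\mat X$ without one row of the
dependency. Then~\eqref{eq:encoding} applies with $d'=r-1$, and with $t=0$ and $t=1$
respectively. In the second case the $r^k$ rows of $\mat X^{\otimes k}$ are pairwise
non-proportional, so at least $r^k-d^k$ gates are needed.

In the third case, let $V$ be the set of rows of $\mat X$, and take a reduced program for
$\mat X^{\otimes k}$. Let $A$ be the set of its values that are not multiples of rows.
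The program has $r^k+|A|-d^k$ gates. At least $r^k-d^k$ rows are computed by gates. Each
of these gates has an operand in $A$, since any three rows are independent.

The gates with both operands in $A$ are the edges of a $k$-graph with vertices in $A$,
where $S_y=\K y$. By Proposition~\ref{prop:sparse}, there are at most $D|A|$ of them. For
a gate with exactly one operand $y\in A$, the value $y$ lies on the secant of two rows,
one of which is the result. By Lemma~\ref{lem:secants}, there are at most $(r+2)|A|$ such
gates. Hence $|A|\ge\varepsilon_r(r^k-d^k)$, with $\varepsilon_r=1/(D+r+2)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:five}]
The general statement follows from~\eqref{eq:lambda} and Theorem~\ref{thm:gen}. For the
canonical representation, any three rows of $\mat L$ or of $\mat R$ are independent by
Lemma~\ref{lem:geometry}, and no two columns of $\mat P$ are proportional. So
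$\lambda\ge5+2\varepsilon_{48}$. The upper bound is~\eqref{eq:record}.
\end{proof}

\begin{remark}
Agarwal~\cite[Theorem~4.3]{Aga} verified the following for the one-parameter family
of~\cite{LWH}, at every non-zero parameter and in every characteristic other than $2$.
In two of the three matrices any three rows are independent, and in the third any two
are. By Corollary~\ref{cor:five}, the uniform recursion of every member of this family
has $\lambda>5$.
\end{remark}

\section{Conclusion}
For the uniform recursion of the canonical \FMMA{} algorithm, the leading constant
$5+\frac23$ is optimal among implementations with separable input programs. These include
all alternative bases and rectangular encodings of the base case. With arbitrary
programs, the constant stays above $5$, because the input matrices have no three
dependent rows. Both results count arithmetic operations for a fixed set of products, with
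$\mat L$, $\mat R$ and $\mat P$ in the same roles at every level.

We have not determined the constant for arbitrary programs. The margin
$\varepsilon_{48}$ is far too small to matter numerically, and it remains open whether
$c(\mat L)=\frac43$. By Theorem~\ref{thm:sep}, lowering the constant $5+\frac23$ by
$\zeta>0$ would require at least $(3\zeta-o(1))\,48^k$ non-separable gates in the input
stages.

\end{document}
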